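\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\xdag}{x^\dagger}
\newcommand{\udag}{u^\dagger}
\newcommand{\zdag}{z^\dagger}
\newcommand{\ydel}{y^\delta}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A short convergence proof for all-at-once Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All-at-once Tikhonov regularization penalizes the residuals of a model equation and an observation equation simultaneously. We give a short proof of Kaltenbacher's result on existence, stability and weak subsequential convergence of the minimizers in Banach spaces, under weak compactness and closedness assumptions. The difficult case is the one in which the state is not regularized. There the linearized model is assumed to be uniformly invertible, and the model to be bounded on bounded sets of parameters at the exact state. A single Lipschitz estimate, which we prove directly, then bounds the state. The case distinction and the smallness condition of the original proof disappear. We make two hypotheses explicit and show that the result is false without them: invertibility is required at all states, and existence and stability need some weak compactness in the data space.
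\end{abstract}

\noindent\textbf{Key words.} inverse problems, Tikhonov regularization, all-at-once formulations, global inversion

\section{Introduction}
Suppose that a parameter $x$ and a state $u$ are linked by a model, and that the state is observed:
\begin{equation}\label{problem}
A(x,u)=0\,,\qquad C(u)=y\,.
\end{equation}
The operators $A:\calD(A)\subseteq X\times V\to W^*$ and $C:\calD(C)\subseteq V\to Y$ act between real Banach spaces, and the available data $\ydel$ satisfy
\begin{equation}\label{noise}
\|y-\ydel\|\le\delta\,.
\end{equation}
In the all-at-once approach one regularizes the equation $\bfF(x,u):=(A(x,u),C(u))=(0,y)$ on a set $\calD(\bfF)\subseteq\calD(A)\cap(X\times\calD(C))$. By a solution we mean a point of $\calD(\bfF)$ that satisfies \eqref{problem}. We assume that there is one and fix it, $\zdag=(\xdag,\udag)$.

The basic result on Tikhonov regularization in this setting is due to Kaltenbacher \cite[Proposition 1]{Kal16}. It allows the regularization term to depend on $x$ only. The state then has to be controlled by the model residual, and two examples show what is involved.

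\subsection{Examples}
\begin{example}\label{ex:linear}
Let $A(x,u)=K(x)u-b(x)$ with linear isomorphisms $K(x):V\to W^*$ such that $\|K(x)^{-1}\|\le C_A$, as in coefficient identification for uniformly coercive linear elliptic equations. Then evidently
\begin{equation}\label{key}
\norm{u-v}\le C_A\norm{A(x,u)-A(x,v)}\qquad\text{for all }u,v\in V\,.
\end{equation}
\end{example}

\begin{example}\label{ex:exp}
Let $X=\R$, $V=W^*=\mathbb{C}\cong\R^2$, and $A(x,u)=e^u-1$ on the closed convex set $\R\times\{\operatorname{Re}u\ge-1\}$. On this set $\|A_u(x,u)^{-1}\|\le e$. Nevertheless all the states $2\pi ik$, $k\in\mathbb{Z}$, have residual zero. The average of $A_u$ over the segment from $0$ to $2\pi i$ vanishes.
\end{example}

\subsection{Motivation of the proof}
Let $P$ be the projection of $\calD(\bfF)$ onto $X$. The condition that excludes Example \ref{ex:exp} is the following.

\begin{assumption}\label{ass:Au}
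$P\times V\subseteq\calD(A)$, and there is $C_A>0$ such that for each $x\in P$ the map $A(x,\cdot)$ is continuously Fr\'echet differentiable, with invertible derivative and
\[
\|A_u(x,u)^{-1}\|\le C_A\qquad\text{for all }u\in V\,.
\]
\end{assumption}

The proof in \cite{Kal16} expands $A$ along the segment from $(\xdag,\udag)$ to $(x,u)$, so that both variables move at once. The unknown $\norm{u-\udag}$ can then appear on both sides of the estimate. This leads to two cases, to a smallness condition on the initial guess, and to an absorption argument. Moreover, the step from (18) to (19) there applies the bound $C_A$ to an \emph{average} of the operators $A_u$. As Example \ref{ex:exp} shows, this needs a further argument. Existence and stability are taken from the general theory in \cite{HKPS07}.

We keep $x$ fixed and show that Assumption \ref{ass:Au} implies \eqref{key}. The idea is to join $v$ to $u$ by a path whose \emph{image} is a segment. Then $u-v$ is expressed by an average of the inverses $A_u^{-1}$, which is bounded by $C_A$. With $v=\udag$ the state is bounded in one line, and the rest follows from minimality. The only outside results needed, besides basic calculus and functional analysis, are Ekeland's variational principle and the local inverse function theorem.

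Estimate \eqref{key} is not new: it follows from the global inverse function theorem of Hadamard and L\'evy \cite{Had06,Lev20,Pla74}, which we do not use. The descent argument in a space of continuous maps by which we prove it is due to Ekeland and S\'er\'e \cite{ES24}. Ivanov and Zlateva \cite{IZ23}, whose work is closest to our Lemma \ref{lem:path}, used it to construct right inverses on compact sets, and then obtained injectivity by a continuation argument; see also \cite{HZ26}. Our modification is to fix both ends of a path. This gives \eqref{key} at once, without continuation and without constructing a global inverse. The minimality arguments are classical \cite{EKN89,SV89,HKPS07}. They are extended to general minimization based formulations in \cite{Kal18}, where the abstract analysis takes compactness of sublevel sets as a hypothesis.

Section \ref{sec:Tikh} contains the result and its complete proof. Section \ref{sec:rem} compares our hypotheses with those of \cite{Kal16} and shows that the result contains the injectivity part of Hadamard's theorem. Section \ref{sec:concl} concludes.

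\paragraph{Notation.}
We write $z=(x,u)$, also with indices. In each of $X,V,W^*,Y$, the symbol $\wto$ and the word ``weak'' refer to one fixed choice between weak and, in a dual space, weak* convergence. With either choice the norm is sequentially lower semicontinuous.

\section{Tikhonov regularization}\label{sec:Tikh}
Fix $\rho>0$, exponents $m,o,r,q\in[1,\infty)$, and $(x_0,u_0)\in X\times V$. For $\alpha>0$ we consider the problem
\begin{equation}\label{Tikh}
\min_{z\in\calD(\bfF)}T_\alpha(z;\ydel)\,,\qquad T_\alpha(z;\ydel)=\calS(z;\ydel)+\alpha\calR(z)\,,
\end{equation}
where
\[
\calS(z;\ydel)=\frac{\rho}{m}\norm{A(x,u)}^m+\frac1o\|C(u)-\ydel\|^o
\]
and $\calR$ is one of the functionals
\[
\calR_1(z)=\frac1r\norm{x-x_0}^r\,,\qquad \calR_2(z)=\frac1r\norm{x-x_0}^r+\frac1q\norm{u-u_0}^q\,.
\]

\subsection{Boundedness of the state}
\begin{lemma}\label{lem:path}
Let $f:V\to W^*$ be continuously Fr\'echet differentiable, with $f'(w)$ invertible and $\|f'(w)^{-1}\|\le c$ for all $w\in V$, where $c>0$. Then $\norm{u-v}\le c\norm{f(u)-f(v)}$ for all $u,v\in V$.
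\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of continuous paths $\gamma:[0,1]\to V$ with $\gamma(0)=v$ and $\gamma(1)=u$. It is nonempty and complete in the uniform distance. Put
\[
\ell(t)=(1-t)f(v)+tf(u)\,,\qquad \Phi(\gamma)=\max_{0\le t\le1}\norm{f(\gamma(t))-\ell(t)}\,.
\]
As a supremum of continuous functions, $\Phi$ is lower semicontinuous. Ekeland's principle \cite{Eke74} states that a lower semicontinuous function $\Phi:\Gamma\to[0,\infty)$ on a nonempty complete metric space $(\Gamma,d)$ has, for each $\varepsilon>0$, a point $\gamma$ with $\Phi(\gamma)\le\Phi(\eta)+\varepsilon\, d(\eta,\gamma)$ for all $\eta\in\Gamma$. Take such a $\gamma$ for $\varepsilon=1/(2c)$.

The Newton direction
\[
h(t)=f'(\gamma(t))^{-1}\bigl(\ell(t)-f(\gamma(t))\bigr)
\]
is continuous, vanishes at $t=0$ and $t=1$, and satisfies $\norm{h(t)}\le c\,\Phi(\gamma)$. In particular $\gamma+sh\in\Gamma$ for $s\in(0,1]$. Since $(s,t)\mapsto f'(\gamma(t)+sh(t))h(t)$ is uniformly continuous on $[0,1]^2$,
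\[
f(\gamma(t)+sh(t))-\ell(t)=(1-s)\bigl(f(\gamma(t))-\ell(t)\bigr)+s\,\omega_s(t)\,,
\]
where $\norm{\omega_s}_\infty\to0$ as $s\to0$. The choice $\eta=\gamma+sh$ therefore gives
\[
\Phi(\gamma)\le(1-s)\Phi(\gamma)+s\norm{\omega_s}_\infty+\tfrac s2\Phi(\gamma)\,.
\]
So $\Phi(\gamma)\le2\norm{\omega_s}_\infty\to0$, that is, $f\circ\gamma=\ell$.

By the local inverse function theorem, $f$ has a continuously differentiable local inverse at each point. Being continuous, $\gamma$ is locally the composition of $\ell$ with such an inverse. Hence $\gamma'(t)=f'(\gamma(t))^{-1}(f(u)-f(v))$, and
\[
\norm{u-v}\le\int_0^1\norm{\gamma'(t)}\,dt\le c\norm{f(u)-f(v)}\,.\qedhere
\]
\end{proof}

The dependence of the model on the parameter matters only at the exact state.

\begin{assumption}\label{ass:Ax}
The map $x\mapsto A(x,\udag)$ is bounded on bounded subsets of $P$.
\end{assumption}

\begin{lemma}\label{lem:bounded}
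Let $\calR=\calR_2$, or let $\calR=\calR_1$ and Assumptions \ref{ass:Au}, \ref{ass:Ax} hold. Then every subset of $\calD(\bfF)$ on which $\calR$ and $A$ are bounded is itself bounded.
\end{lemma}

\begin{proof}
A bound on $\calR_2$ bounds $x$ and $u$. A bound on $\calR_1$ bounds $x$, hence also $A(x,\udag)$, and Lemma \ref{lem:path} with $f=A(x,\cdot)$ gives
\begin{equation}\label{state}
\|u-\udag\|\le C_A\bigl(\norm{A(x,u)}+\|A(x,\udag)\|\bigr)\,.
\end{equation}
This bounds $u$.
\end{proof}

\subsection{Well-definedness and convergence}
To pass to limits we use the following conditions.

\begin{assumption}\label{ass:compact}
Every bounded sequence in $X\times V$ has a weakly convergent subsequence.
\end{assumption}

\begin{assumption}\label{ass:closed}
If $z_k\in\calD(\bfF)$, $z_k\wto z$ and $\bfF(z_k)\wto g$, then $z\in\calD(\bfF)$ and $\bfF(z)=g$.
\end{assumption}

\begin{assumption}[for existence and stability only]\label{ass:data}
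If a sequence $(z_k)$ in $\calD(\bfF)$ converges weakly and $(\bfF(z_k))$ is bounded, then $(\bfF(z_k))$ has a weakly convergent subsequence.
\end{assumption}

Assumption \ref{ass:data} is automatic if each of $W^*$, $Y$ is reflexive, or is the dual of a separable space and carries weak* convergence. Assumptions \ref{ass:closed} and \ref{ass:data} both hold in arbitrary spaces if $\bfF$ is weakly continuous on a weakly closed domain.

\begin{proposition}[cf.\ {\cite[Proposition 1]{Kal16}}]\label{prop:main}
Let Assumptions \ref{ass:compact}, \ref{ass:closed} hold, and if $\calR=\calR_1$ also Assumptions \ref{ass:Au}, \ref{ass:Ax}.
\begin{itemize}
\item[(i)] Under Assumption \ref{ass:data}, problem \eqref{Tikh} has a minimizer for every $\alpha>0$ and every $\ydel\in Y$.

\item[(ii)] Under Assumption \ref{ass:data}, let $\alpha>0$, let $y_k\to\ydel$ in $Y$, and let $z_k$ minimize $T_\alpha(\cdot\,;y_k)$ over $\calD(\bfF)$. Then $(z_k)$ has a weakly convergent subsequence, and the limit of every such subsequence is a minimizer of \eqref{Tikh}.

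\item[(iii)] Let $z^\delta=(x^\delta,u^\delta)$ be minimizers of \eqref{Tikh} for data satisfying \eqref{noise}. Let $\alpha=\alpha(\delta)>0$ obey either the a priori rule
\begin{equation}\label{apriori}
\alpha(\delta)\to0\,,\qquad \delta^o/\alpha(\delta)\to0\qquad\text{as }\delta\to0\,,
\end{equation}
or, with a fixed $\tau$, the discrepancy principle
\begin{equation}\label{discrepancy}
\delta^o/o\le\calS(z^\delta;\ydel)\le\tau\delta^o/o\,.
\end{equation}
Then for every solution $\hat z$,
\begin{equation}\label{Rbound}
\calR(z^\delta)\le\calR(\hat z)+\begin{cases}\delta^o/(o\,\alpha(\delta))&\text{under \eqref{apriori}},\\ 0&\text{under \eqref{discrepancy}},\end{cases}
\end{equation}
and there are $\bar\delta,\bar C>0$ such that $\|x^\delta\|+\|u^\delta\|\le\bar C$ for all $\delta\in(0,\bar\delta)$.

\item[(iv)] In the situation of (iii), let $\delta_k\to0$. Then $(z^{\delta_k})$ has a weakly convergent subsequence. The limit of every such subsequence is a solution, and it minimizes $\calR$ among all solutions.
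\end{itemize}
\end{proposition}

\begin{proof}
(i) and (ii). Let $y_k\to\ydel$, and let $z_k\in\calD(\bfF)$ be any points with $T_\alpha(z_k;y_k)\le\inf_{\calD(\bfF)}T_\alpha(\cdot\,;y_k)+1/k$. Then
\begin{equation}\label{limsup}
\limsup_{k\to\infty}T_\alpha(z_k;y_k)\le T_\alpha(z;\ydel)\qquad\text{for all }z\in\calD(\bfF)\,.
\end{equation}
In particular $\calR(z_k)$ and $\bfF(z_k)$ are bounded. By Lemma \ref{lem:bounded} and Assumption \ref{ass:compact}, $(z_k)$ has a weakly convergent subsequence. Let $\bar z$ be the limit of any such subsequence. By Assumptions \ref{ass:data} and \ref{ass:closed}, $\bar z\in\calD(\bfF)$ and $\bfF(z_k)\wto\bfF(\bar z)$ along a further subsequence. Along the latter, lower semicontinuity of the norms gives $T_\alpha(\bar z;\ydel)\le\liminf T_\alpha(z_k;y_k)$. So $\bar z$ is a minimizer by \eqref{limsup}. This proves (ii), and the choice $y_k=\ydel$ proves (i).

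(iii). Comparing $z^\delta$ with a solution $\hat z$, we get
\[
\calS(z^\delta;\ydel)+\alpha\calR(z^\delta)\le\delta^o/o+\alpha\calR(\hat z)\,.
\]
Using $\calS\ge0$, or the lower bound in \eqref{discrepancy}, we obtain \eqref{Rbound}. Moreover, $\calS(z^\delta;\ydel)$ is at most $\delta^o/o+\alpha(\delta)\calR(\zdag)$ under \eqref{apriori} and at most $\tau\delta^o/o$ under \eqref{discrepancy}. With either rule, therefore,
\begin{equation}\label{limits}
\limsup_{\delta\to0}\calR(z^\delta)\le\calR(\hat z)\,,\qquad \bfF(z^\delta)\to(0,y)\ \text{ in norm as }\delta\to0\,.
\end{equation}
Thus $\calR(z^\delta)$ and $A(z^\delta)$ are bounded on some interval $(0,\bar\delta)$, and Lemma \ref{lem:bounded} yields $\bar C$.

(iv). A weakly convergent subsequence exists by (iii) and Assumption \ref{ass:compact}. By \eqref{limits} and Assumption \ref{ass:closed}, the limit $\bar z$ of any such subsequence is a solution. By \eqref{limits} and lower semicontinuity, $\calR(\bar z)\le\calR(\hat z)$ for every solution $\hat z$.
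\end{proof}

\begin{remark}
As in \cite[Proposition 1]{Kal16}, the existence of an $\alpha$ satisfying \eqref{discrepancy} is not part of the assertion. Parts (iii) and (iv) use Assumption \ref{ass:closed} only for sequences whose images converge in norm.
\end{remark}

\section{Further remarks on the assumptions}\label{sec:rem}
Nothing in this section is needed for the proof above.

\subsection{Comparison with the original conditions}
Assumptions \ref{ass:compact} and \ref{ass:closed} are Assumptions 2 and 3 of \cite{Kal16}. In that paper $\calD(\bfF)$, and hence $P$, is convex. For $\calR_1$, its Assumption 5 requires, with an increasing function $\psi$, one of two conditions:
\begin{itemize}
\item[(a)] $\norm{A_x(x,u)}\le\psi(\norm{x})(1+\norm{u})$, together with a limit condition on $\psi$ and smallness of $\|\xdag-x_0\|$;
\item[(b)] $\norm{A_x(x,u)}\le\psi(\norm{x})$.
\end{itemize}
In both cases the mean value inequality on $P\times\{\udag\}$ gives
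\[
\|A(x,\udag)\|\le\psi\bigl(\|x\|+\|\xdag\|\bigr)\,(1+\|\udag\|)\,\|x-\xdag\|\,,
\]
so our Assumption \ref{ass:Ax} holds. We need neither the additional conditions in (a), nor differentiability of $C$, nor a restriction on $\delta$ in (i) and (ii).

In two respects our hypotheses are more explicit than the wording of \cite{Kal16}. In both, the statement would otherwise be false.

First, \cite{Kal16} takes $A$ to be continuously differentiable on $\mathcal{B}\times V$, for an open set $\mathcal{B}$ of parameters, and imposes the bound on $A_u^{-1}$ on $(\mathcal{B}\times V)\cap\calD(A)$. The restrictions of $\calD(A)$ given there for this purpose concern only the parameter. Assumption \ref{ass:Au} expresses this reading, and it still permits arbitrary state constraints in $\calD(\bfF)$. A bound on a convex set of states alone is not enough. Indeed, take Example \ref{ex:exp} with $\calD(\bfF)=\calD(A)=\R\times\{\operatorname{Re}u\ge-1\}$, $Y=\R$, $C=0$, $y=\ydel=0$ and $\calR=\calR_1$. Assumptions \ref{ass:Ax}--\ref{ass:data} and (b) hold. Yet all the points $(x_0,2\pi ik)$ are minimizers for every $\alpha$, so (ii), (iii) and (iv) fail.

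Second, Assumption \ref{ass:data} is not listed in \cite{Kal16}. It does hold in the weakly continuous setting of \cite{HKPS07}, from which existence and stability are quoted there. The next example shows that it cannot be omitted.

\begin{example}
Let $X=V=W^*=\R$, $Y=L^1(0,1)$, $\calD(\bfF)=\R\times(0,1]$, and
\[
A(x,u)=x\,,\qquad C(u)=u^{-1}\chi_{(0,u)}\,,\qquad y=\ydel=C(1)\,.
\]
The map $C$ is continuous on $(0,1]$. If $u_k\to0$, then $C(u_k)$ has no weak limit, since such a limit would vanish almost everywhere and have integral one. So Assumptions \ref{ass:compact} and \ref{ass:closed} hold. With $\calR=\calR_2$, $x_0=u_0=0$, and $\rho$ and all exponents equal to one,
\[
T_\alpha(x,u;\ydel)=(1+\alpha)|x|+2+(\alpha-2)u\,.
\]
For $\alpha>2$ there is no minimizer. For $\alpha=2$ the minimizers $(0,1/k)$ converge to a point outside $\calD(\bfF)$. Thus (i) and (ii) fail.
\end{example}

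\subsection{Comparison with Hadamard's theorem}
One might hope to avoid a global inversion argument such as Lemma \ref{lem:path}. However, the stability assertion of \cite{Kal16} already implies Hadamard's theorem that a continuously differentiable map $f:\R^n\to\R^n$ with $\|f'(\cdot)^{-1}\|\le c$ is injective.

To see this, suppose after translations that $f(0)=f(b)=0$. Take $X=Y=\R$, $V=W^*=\ell^2(\mathbb{N};\R^n)$, $\calD(\bfF)=X\times V$, $C=0$, $y=\ydel=0$, and
\[
A(x,u)=\bigl(j\,f(u_j/j)\bigr)_{j\ge1}\,.
\]
Since $f'$ is bounded and uniformly continuous on bounded sets, $A$ maps bounded sets to bounded sets and is continuously differentiable. Its derivatives are $A_x=0$ and $A_u=\operatorname{diag}(f'(u_j/j))$, so $\|A_u^{-1}\|\le c$. Being bounded on bounded sets and continuous in each coordinate, $A$ is also weakly sequentially continuous. Hence Assumptions \ref{ass:Au}--\ref{ass:data} and (b) hold. Let $u^{(k)}$ have $k$th entry $kb$ and all other entries zero. Each $(x_0,u^{(k)})$ minimizes \eqref{Tikh} with $\calR=\calR_1$. By (ii), a subsequence of $(u^{(k)})$ converges weakly and is therefore bounded. As $\|u^{(k)}\|=k|b|$, this forces $b=0$.

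\section{Conclusions and Outlook}\label{sec:concl}
Under Assumptions \ref{ass:Au} and \ref{ass:Ax}, regularizing only the parameter requires just one estimate beyond the classical minimality arguments, namely \eqref{state}. That estimate holds at every point of $\calD(\bfF)$ and does not depend on how the point was computed. It therefore also bounds the state for any iterative all-at-once method, once the parameter and the model residual are known to be bounded. We have not treated convergence rates, or the convergence analysis of the Newton and Landweber iterations in \cite{Kal16}.

\end{document}
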